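\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}

\title{A Sharp Trade-off between Horizon and Complexity for Recurrent Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much simpler an inner approximation of a region of attraction (ROA) can be when trajectories only have to return to it within time $\tau$, instead of staying in it. Consider $L$-Lipschitz systems in dimension $d\ge3$ that are exponentially stable with overshoot $M$ and rate $\lambda$, and whose trajectories do not stall. A ball is recurrent at the horizon $T=(\ln M)/\lambda$. For every shorter horizon we determine the worst-case description length of a recurrent set, up to a factor $e^{o(LT)}$. Invariant sets need $e^{dLT/2}$ bits, while $\tau$-recurrent sets with $\tau\ge1/L$ need $e^{(d-1)L(T-\tau)/2}$. Thus a short horizon removes one dimension from the problem, and a longer one reduces the complexity at the exponential rate $(d-1)L/2$. The lower bounds hold for every encoding of sets, and for $\tau\ge 1/L$ they are matched by unions of balls. We also exhibit a single quartic system for which every centered ball is recurrent, but every bounded invariant set containing a large ball is exponentially complex.
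\end{abstract}

\section{Introduction}
Most estimates of a region of attraction (ROA) are invariant sets. The boundary of such a set has to agree with the vector field at every point, which makes it hard to find and to represent. Shen, Bichuch and Mallada \cite{SBM} proposed to use $\tau$-recurrent sets, which trajectories may leave for at most $\tau$ units of time. Their premise is that this freedom allows much simpler sets, and their algorithms search over unions of balls and polytopes, with a bound on counter-examples proportional to the number of pieces.

This premise raises a quantitative question. At $\tau=0$ recurrence is invariance, and for large $\tau$ a single ball will do. What happens in between, and are unions of balls a good representation? We answer both questions for exponentially stable systems.

\subsubsection{Related Work}
Earlier results fall into three groups.

\noindent\textit{Long horizons:}
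Every compact neighborhood of the equilibrium inside the ROA is $\tau$-recurrent for large $\tau$ \cite{SBM}. Norm-based converse theorems for recurrent Lyapunov functions are proved in \cite{SPM}, and finite-time decrease conditions go back at least to \cite{AP}. These results give a sufficient horizon for a given set. They do not say what is possible below that horizon.

\noindent\textit{Zero horizon:}
Peet and Papachristodoulou \cite{PP} bound the degree of a sum-of-squares Lyapunov function for an exponentially stable polynomial system. Zhao, Zhao and Gan \cite{ZZG} show that the worst-case degree is $\exp(\Theta(\chi))$ in a condition number $\chi$ of the system, and that a global polynomial Lyapunov function may not exist. Lower bounds for switched linear systems appear in \cite{AJ}. Each of these concerns particular families of functions, and none allows a horizon.

\noindent\textit{Data and communication:}
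Trajectory counts for verifying recurrence conditions are given in \cite{SPM}, and minimax sample bounds for estimating reachable sets in \cite{LTSM}. The bit rate that a controller needs to make a given set recurrent is studied in \cite{SM}. Our question is different: the system is known, and one may choose the simplest among all its recurrent sets.

\subsubsection{Contributions}
To our knowledge, no trade-off between horizon and set complexity has been established before. Our results are the following.
\begin{itemize}
\item We find the exact exponential rate of the worst-case complexity at every horizon, including that of invariant sets.
\item We show that unions of balls attain this rate for all horizons $\tau\ge1/L$.
\item We prove the lower bound for arbitrary encodings, and for semialgebraic sets with arbitrary real coefficients. The hard systems are smooth and globally exponentially stable, so the difficulty does not come from the boundary of the ROA.
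\item We separate recurrence from invariance exponentially on one explicit polynomial system.
\end{itemize}
The upper bound uses pseudo-orbits \cite{Con} and the composition of funnels \cite{BRK}. The lower bound uses packing by local perturbations \cite{KT}, sign-pattern counting \cite{War}, and exponential mixing by Lipschitz flows, as in \cite{ACM}.

\subsubsection{Organization}
Section \ref{sec:form} defines the complexity measures and states the main theorem. Sections \ref{sec:up} and \ref{sec:low} prove the upper and lower bounds. Section \ref{sec:poly} treats the polynomial example, and Section \ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:form}
Let $\phi(t,x)$ be the flow of $\dot x=f(x)$ on $\mathbb{R}^d$, where $f(0)=0$, and let $\A(0)$ be the ROA of the origin. Norms are Euclidean, and $\B_r$ is the closed ball of radius $r$ about the origin.

\begin{definition}[$\tau$-Recurrent Set \cite{SBM}]
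For $\tau>0$, a set $\R$ is $\tau$-recurrent if every trajectory starting in $\R$ visits $\R$ during each interval $(t,t+\tau]$, $t\ge0$. We call $\R$ $0$-recurrent if it is positively invariant.
\end{definition}

A compact set is $\tau$-recurrent as soon as each of its points returns to it at some time in $(0,\tau]$ \cite[Lemma 1]{SPM}. It is invariant as soon as each of its points stays in it for a positive time.

\begin{assumption}\label{as}
The field $f$ is $C^1$ and $L$-Lipschitz. For given $M>1$ and $\lambda>0$, and for all $x\in\B_2$ and $t\ge0$,
\begin{align}
\norm{\phi(t,x)}&\le Me^{-\lambda t}\norm{x},\label{eq:exp}\\
\norm{f(\phi(t,x))}&\ge(\lambda/M)\norm{\phi(t,x)}.\label{eq:speed}
\end{align}
\end{assumption}

Condition \eqref{eq:speed} says that trajectories do not stall. For linear systems it follows from \eqref{eq:exp}, since $x=-\int_0^\infty e^{At}Ax\,dt$. Remark \ref{rem:stall} explains what remains true without it. We write $\E$ for the class of fields satisfying Assumption \ref{as}, and set
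\[
T:=(\ln M)/\lambda,\qquad \kappa:=LT.
\]

\begin{definition}[Certificate]
A $\tau$-certificate for $f$ is a compact $\tau$-recurrent set $\R$ with $\B_1\subseteq\R\subseteq\A(0)\cap\B_{e^\kappa}$.
\end{definition}

The outer radius is deliberately generous, as the sets we construct lie in $\B_{3M}$. For $\tau\ge T$ the ball $\B_1$ is a certificate for every $f\in\E$.

We measure complexity in two ways. A semialgebraic set has \emph{size} at most $s$ if it is defined by an and/or formula in strict or weak polynomial inequalities with at most $s$ real coefficients in total. Each occurrence of a polynomial of degree $D$ counts $\binom{D+d}{d}$ coefficients.

\begin{definition}[Complexity]
$\mathsf B(\tau)$ is the least integer $B\ge1$ such that some family of at most $2^B$ sets contains a $\tau$-certificate for every $f\in\E$. $\mathsf S(\tau)$ is the least $s$ such that every $f\in\E$ has a $\tau$-certificate of size at most $s$.
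\end{definition}

Thus $\mathsf B$ is the number of bits needed by the best possible encoding, while $\mathsf S$ counts parameters of unlimited precision. Both obey the same law. With $1/0=\infty$, define
\[
\Delta:=e^{L(T-\tau)/2},\qquad
\Psi(\tau):=\Delta^{d-1}\min\Big\{\Delta,\,1+\frac1{L\tau}\Big\}.
\]

\begin{theorem}\label{thm:main}
Fix $d\ge3$, $M>1$ and $\eta>0$. There are $C=C(d,M)$ and $\kappa_0=\kappa_0(d,M,\eta)$ such that, whenever $\kappa\ge\kappa_0$ and $0\le\tau\le T$,
\[
e^{-\eta\kappa}\,\Psi(\tau)\ \le\ \mathsf B(\tau),\ \mathsf S(\tau)\ \le\ C\kappa^{d+2}\,\Psi(\tau).
\]
The lower bound already holds for $C^\infty$ fields that satisfy \eqref{eq:exp} and \eqref{eq:speed} on all of $\mathbb{R}^d$.
\end{theorem}

In particular, as $L/\lambda\to\infty$ both complexities equal
\begin{align*}
&M^{(d/2+o(1))L/\lambda} &&\text{if }\tau=0,\\
&e^{(d-1)L(T-\tau)/2+o(LT)} &&\text{if }1/L\le\tau\le T.
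\end{align*}
The lower bound covers the $k$-recurrent sets of \cite{SBM}, with $\tau$ equal to $k$ sampling periods. It also covers certificates obtained as sublevel sets of classical or recurrent Lyapunov functions.

In the next two sections we rescale time so that $L=1$ and $T=\kappa$, and we take $\kappa$ large. In particular $\lambda\le1$. Constants $c,C>0$ depend only on $d$ and $M$, and in Section \ref{sec:low} also on $\eta$. We repeatedly use Gr\"onwall's bound $\norm{\phi(t,x)-\phi(t,x')}\le e^{|t|}\norm{x-x'}$.

\section{Constructing Recurrent Sets}\label{sec:up}
An excursion from $\B_1$ lasts at most $T$. We leave a middle portion of length about $\tau$ uncovered, and cover the two ends approximately. Errors made in the first part are pulled back to the start, and errors made in the last part are pushed forward to the end. Each is therefore amplified only by about $\Delta$.

\subsection{Approximate excursions}
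Set
\[
s:=\frac{\kappa-\tau}2,\qquad\beta:=\frac{\lambda}{8M},\qquad\rho:=\frac{\beta e^{-s}}{1000}.
\]
A \emph{chain} is a finite sequence $(x_j,t_j)$ with $\norm{x_0}=1$ and $t_0=0$, which may be continued only from points with $\norm{x_j}\ge1$. An \emph{ordinary step} satisfies
\[
t_{j+1}-t_j\in[\tfrac14,\tfrac12],\quad
\norm{x_{j+1}-\phi(t_{j+1}-t_j,x_j)}\le9\rho.
\]
All steps are ordinary, with one exception. If $\tau>1$, the step from the first point with $t_j\ge s$ is the \emph{flight} $t_{j+1}=t_j+\tau-1$, $x_{j+1}=\phi(\tau-1,x_j)$.

\begin{lemma}\label{lem:chain}
Let $f\in\E$. Every chain has $t_j\le\kappa+3/2$ and lies in $\A(0)\cap\B_{2M}$. Its points of norm at least $1$ lie in
\[
Y:=\{x\in\B_{2M}:\norm{f(x)}\ge\lambda/(2M)\}.
\]
\end{lemma}

\begin{proof}
Let $j_*$ be the first index with $t_j\ge s$, or the last index if there is none. For $j\le j_*$, the point $z_j:=\phi(-t_j,x_j)$ satisfies
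\[
\norm{z_j-x_0}\le9\rho\sum_{i\le j}e^{t_i}\le\frac{9\rho e^{s+1/2}}{1-e^{-1/4}}\le\beta.
\]
All later errors occur at times at least $s+\tau-1$. Since $\kappa-s-\tau=s$, for $j>j_*$ with $t_j\le\kappa+2$ we get
\[
\norm{x_j-\phi(t_j,z_{j_*})}\le\frac{9\rho e^{s+3}}{1-e^{-1/4}}\le\beta.
\]
So whenever $t_j\le\kappa+2$, the point $x_j$ is within $\beta$ of $\phi(t_j,z)$ for some $z\in\B_{1+\beta}$.

The flight ends by time $\kappa$. Hence a chain that reaches time $\kappa+1$ has a point with $t_j\in[\kappa+1,\kappa+3/2]$. There $\norm{x_j}\le e^{-\lambda}(1+\beta)+\beta<1$, so the chain stops.

It follows that $\norm{x_j}\le M(1+\beta)+\beta\le2M$ for all $j$. If $\norm{x_j}\ge1$, then \eqref{eq:speed} gives $\norm{f(x_j)}\ge(\lambda/M)(1-\beta)-\beta\ge\lambda/(2M)$. Finally, continuing a chain without errors shows that the trajectory of $x_j$ enters $\B_1\subseteq\A(0)$.
\end{proof}

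\subsection{Covering by funnels}
The next lemma accounts for the dimension that recurrence saves.

\begin{lemma}\label{lem:net}
There is a set $\mathcal C$ of at most $C\kappa\rho^{1-d}$ points such that every $x\in Y$ is within $\rho$ of $\phi(u,p)$ for some $p\in\mathcal C$ and $u\in[0,1/4]$. Moreover, $\norm{\phi(u,p)}\le2e^{3/8}M$ for $p\in\mathcal C$ and $u\in[0,1/2]$.
\end{lemma}

\begin{proof}
For $x\in Y$, let $Z(x)\subset\B_{3M}$ be the $\rho/3$-neighborhood of the arc $\phi([0,1/8],x)$. The chord of this arc has length at least $\norm{f(x)}(2-e^{1/8})/8\ge c/\kappa$. Every hyperplane orthogonal to the chord and meeting it also meets the arc. Thus $Z(x)$ has volume at least $c\rho^{d-1}/\kappa$.

Take a maximal family of points $x'\in Y$ with disjoint $Z(x')$. It has at most $C\kappa\rho^{1-d}$ members. For any $x\in Y$ there are a member $x'$ and $a,a'\in[0,1/8]$ with $\norm{\phi(a,x)-\phi(a',x')}\le2\rho/3$. Then $\norm{x-\phi(a'-a,x')}\le\rho$, so the points $p=\phi(-1/8,x')$ have the stated properties.
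\end{proof}

\begin{theorem}\label{thm:up}
Every $f\in\E$ has a $\tau$-certificate in $\B_{3M}$ that is
\begin{itemize}
\item[(a)] for $0<\tau\le T$, a union of at most $C\kappa^d\Delta^{d-1}(1+1/\tau)$ balls;
\item[(b)] for $\tau=0$, a union of at most $C\kappa^{d+1}\Delta^d$ convex hulls of pairs of balls.
\end{itemize}
\end{theorem}

\begin{proof}
Let $q=\max\{4,\lceil1/(2\tau)\rceil\}$ in case (a) and $q=\lceil3M/(2\rho)\rceil$ in case (b), and put $h=1/(2q)$. For $p\in\mathcal C$ and $0\le i\le q$, round $\phi(ih,p)$ to a point $\hat p(ih)$ of the lattice $(\rho h/\sqrt d)\mathbb Z^d$, with error at most $\rho h/2$. Interpolate $\hat p$ linearly on $[0,1/2]$. Let $D_p(u)$ be the closed ball with center $\hat p(u)$ and radius $r(u)=(2+10u)\rho\le7\rho$.

The \emph{funnel} of $p$ is $\bigcup_iD_p(ih)$ in case (a). In case (b) it is $\bigcup_uD_p(u)$, a union of $q$ convex hulls of pairs of balls. We claim two properties.
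\begin{itemize}
\item[(F1)] A trajectory starting in the funnel reaches its last ball $D_p(1/2)$. Until then it visits the funnel every $h$ units of time in case (a), and stays in it in case (b).
\item[(F2)] Let $\norm{x-\phi(u,p)}\le\rho$ with $u\in[0,1/4]$. In case (a), the trajectory of $x$ visits the funnel at a time in $(0,h]$. In case (b), $x\in D_p(u)$.
\end{itemize}
In case (a), these follow from $h\le1/8$ and the inequalities
\[
e^h\big(r(u)+\tfrac{\rho h}2\big)+\tfrac{\rho h}2\le r(u)+10\rho h,\qquad
e^h\rho+\tfrac{\rho h}2\le2\rho.
\]
In case (b), the velocity of $\phi(\cdot,p)$ changes by at most $3Mh\le\rho$ over one step. Hence $\norm{\hat p(u)-\phi(u,p)}\le\rho/2$, which gives (F2), and $\norm{\hat p'(u)-f(\hat p(u))}\le3\rho$. Since $r'\ge r+3\rho$, the comparison lemma gives (F1).

Select $p$ if some chain ends at a point $x$ that has $\norm x\ge1$, is due for an ordinary step, and satisfies the hypothesis of (F2) for $p$. Let $\R$ be the union of $\B_1$ and the selected funnels. For such $p$, $x$ and $u$, every point of $D_p(1/2)$ is within $7\rho+\rho h/2+e^{1/2}\rho\le9\rho$ of $\phi(1/2-u,x)$. It is therefore itself the end of a chain. By (F1) and Lemma \ref{lem:chain}, $\R\subseteq\A(0)$.

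By (F1), recurrence needs to be checked only on the unit sphere and on the last balls. Any such point $x$ ends a chain. If $\norm x<1$, there is nothing to check. If $x$ is due for an ordinary step, then $x\in Y$, so (F2) applies to $x$ and a selected funnel. If $x$ is due for the flight, then after time $\tau-1$ it is in one of these two situations, and it visits $\R$ by time $\tau-1+h\le\tau$.

Finally, $1/\rho\le C\kappa\Delta$, so there are at most $C\kappa^d\Delta^{d-1}$ funnels.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
If $1+1/\tau\le2\Delta$, use (a). Otherwise $\tau<1$ and $\Psi(\tau)\ge e^{-d/2}\Psi(0)$, and we use the invariant set from (b). Either way there are at most $C\kappa^{d+1}\Psi(\tau)$ pieces. Each has bounded semialgebraic size. Each is specified by $O(\kappa)$ bits, because $\rho h\ge e^{-C\kappa}$.
\end{proof}

\begin{remark}\label{rem:stall}
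Condition \eqref{eq:speed} served only to place chains in $Y$. Without it, a $\rho$-net of $\B_{2M}$ replaces $\mathcal C$, and (a) loses a factor $C\Delta$.

The rate of $\mathsf B(0)$ does not change at all. With $O(\kappa\rho^{-d})$ bits, specify a piecewise constant $\hat f$ within $\rho$ of $f$ on $\B_{3M}$. Let $\R$ be the closure of the set reached from $\B_1$ by curves in $\B_{3M}$ with $\norm{\dot x-\hat f(x)}\le\rho$. Sampled every $1/4$ units of time, each excursion of such a curve from $\B_1$ is a chain. Excursions thus last at most $\kappa+2$ and stay away from $\partial\B_{3M}$. Hence $\R$ is a $0$-certificate determined by $\hat f$.
\end{remark}

\section{Lower Bound on the Complexity}\label{sec:low}
We build systems $f_b$, indexed by arrays of bits, such that any certificate for $f_b$ reveals half of $b$. Trajectories with different futures are brought very close together and arranged on small circles. The circles are rotated according to $b$ and held still for time $\tau$ after each rotation. A recurrent set that always contains all the trajectories of a circle will be forced to be unbounded. A set that contains only some of them records the rotations.

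Fix $\gamma=\min\{\eta/(4d),1/10\}$ and an integer $K$ with $\ln K\ge9/\gamma$. Put
\[
L_0:=\frac{1+\gamma}{1+2\gamma}<1,\qquad t_0:=(1+2\gamma)(\ln K+9),
\]
so that $\ln K\le t_0\le(1+4\gamma)\ln K$. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Fix also a smooth $\psi\ge0$ supported in $(0,1)$ with integral $1$. To \emph{run a field $X$ in time $t_1$} means to apply $t_1^{-1}\psi(t/t_1)X$ on an interval of length $t_1$. This produces the time-one map of $X$.

\subsection{Writing bits into a flow}
We first work in $\mathbb{R}^{d-1}$, with coordinates $w=(z,y)$, where $z\in\mathbb R$ and $y\in\mathbb{R}^{d-2}$. The sharp exponent requires mixing at nearly the largest rate that the Lipschitz constant allows.

\begin{lemma}\label{lem:mix}
There is a smooth field $v(t,w)$, supported in $(0,t_0)\times\B_C$ and satisfying $\norm{D_wv}\le L_0$, whose time-$t_0$ map $G$ has the following property. For each $n\ge1$ there are $N\ge c\,4^{-n}K^{n(d-1)}$ segments in $[-1,1]^{d-1}$, parallel to the $y_1$-axis, with midpoints $o_i$ and half-lengths $r_i\le2K^{-n}$, such that:
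\begin{itemize}
\item the balls with centers $o_i$ and radii $2r_i$ are disjoint;
\item $G^n$ maps the endpoints of segment $i$ to points $w_i^\pm\in[-1,1]^{d-1}$ with $y_1=\pm1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g(u)=2\cos(\pi K(u+1)/2)$, and consider the H\'enon-type map $H(z,y_1)=(y_1,g(y_1)-z)$, with the other coordinates unchanged. It is obtained by following the four fields
\[
(-z,y_1),\quad\Big(-\frac{g(y_1/\sqrt K)}{\pi\sqrt K},0\Big),\quad(z,-y_1),\quad(y_1,-z)
\]
for the times $\frac12\ln K$, $\pi$, $\frac12\ln K$ and $\pi/2$. Each is $1$-Lipschitz and has norm at most $\norm w$ when $\norm w\ge1$.

Multiply these fields by a compactly supported radial cutoff with values in $[0,1]$ and gradient at most $\gamma/\norm w$. Choose it equal to $1$ on a ball containing all the resulting paths from the cube $[-1,1]^{d-1}$. The Lipschitz constants become at most $1+\gamma$. Switch each field on and off smoothly, at a cost of one unit of time each, and slow everything down by the factor $1+2\gamma$. This gives $v$, with $G=H$ on the cube.

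Fix all coordinates except $y_1$ in $[-1,1]$. We claim that there are $K^n$ non-overlapping $y_1$-intervals on which $H^0,\dots,H^n$ stay in the cube, and whose endpoints $H^n$ sends to $y_1=\pm1$. This is clear for $n=0$. On an interval of generation $n$, the $y_1$-coordinate of $H^n$ passes successively through the $K+1$ points at which $g=\pm2$. There the $y_1$-coordinate of $H^{n+1}$ is alternately at least $1$ and at most $-1$. This yields $K$ intervals of generation $n+1$.

Since $H$ is $4K$-Lipschitz, all intervals of generation $n$ have length at least $2(4K)^{-n}$. At least half have length at most $4K^{-n}$. Keeping one in every $5\cdot4^n$ of the latter leaves midpoints at least $10K^{-n}$ apart. Now let the other $d-2$ coordinates range over a grid of mesh $10K^{-n}$.
\end{proof}

\begin{lemma}\label{lem:code}
Let $1\le m\le K^n$ and $\nu=2\lceil m/4\rceil$. There are a time $t_*\le2nt_0+m\tau+C$, successive disjoint closed intervals $I_1,\dots,I_m\subset(0,t_*)$ of length $\tau$, and points $q_i(a)$ for $i\le N$ and $a\in\mathbb Z_\nu$, with the following property. For every $b\in\{0,1\}^{N\times m}$ there is a smooth field $v_b(t,w)$, supported in $(0,t_*)\times\B_C$, such that:
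\begin{itemize}
\item[(i)] $\norm{D_wv_b}\le L_0$ and $\norm{v_b}+\norm{\partial_tv_b}\le C$;
\item[(ii)] its flow from time $0$ to time $t_*$ is the identity;
\item[(iii)] it has solutions $w_{i,a}$ with $w_{i,0}(0)=w_i^+$, $w_{i,\nu/2}(0)=w_i^-$, and
\[
w_{i,a}(t)=q_i(a+b_{i1}+\dots+b_{il})\quad\text{for }t\in I_l.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $X_i$ be the field of rotation about $o_i$ in the $(z,y_1)$-plane with unit angular speed, multiplied by $\zeta(\norm{w-o_i}/r_i)$. These fields have disjoint supports, with $\norm{X_i}\le CK^{-n}$ and $\norm{DX_i}\le C$. Let $q_i(a)$ be the endpoint $G^{-n}(w_i^+)$ rotated about $o_i$ by $2\pi a/\nu$. Then $q_i(\nu/2)=G^{-n}(w_i^-)$.

The field $v_b$ first produces $G^{-n}$, using $n$ time-reversed copies of $v$. For $l=1,\dots,m$, it then runs $(2\pi/\nu)\sum_ib_{il}X_i$ in time $t_1/m$, and vanishes on the following interval $I_l$. Next it runs $-(2\pi/\nu)\sum_{i,l}b_{il}X_i$ in time $t_1$. Finally it produces $G^n$.

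Properties (ii) and (iii) are immediate. During the rotations, $\norm{D_wv_b}\le Cm/(\nu t_1)\le L_0$ for a large constant $t_1$, and $\norm{\partial_tv_b}\le CmK^{-n}\le C$.
\end{proof}

From now on, let
\[
n=\Big\lfloor\frac{(1-2\gamma)\kappa-\tau}{2t_0}\Big\rfloor,\qquad m=\min\{K^n,\lceil1/\tau\rceil\}.
\]
If $n\le0$, then $\Psi(\tau)\le\Delta^d\le Ce^{d\gamma\kappa}$ and the lower bound is trivial. So assume $n\ge1$. Then $m\tau\le\tau+1$, and therefore $t_*\le(1-2\gamma)\kappa+C$. Also $c\Delta e^{-3\gamma\kappa}\le K^n\le e^{\kappa/2}$ and $4^n\le e^{\gamma\kappa}$, which give
\begin{equation}\label{eq:count}
Nm\ge c\,e^{-(3d+1)\gamma\kappa}\,\Psi(\tau).
\end{equation}

\subsection{Construction of the systems}
We use the coordinates
\[
x=\Pi(\theta,\ell,y):=e^\ell(\cos\theta,\sin\theta,y).
\]
Put $P=(1-\gamma)\kappa$ and $\omega=\pi/P$. The constant field $E=(\omega,-\lambda,0)$ corresponds to the linear system
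\begin{equation}\label{eq:lin}
\dot x=-\lambda x+\omega(-x_2,x_1,0,\dots,0),
\end{equation}
which makes a half-turn in time $P$. Let $\sigma=\lambda P/\lceil\kappa^2\rceil$. Since $\lambda P=(1-\gamma)\ln M$, we can choose an integer multiple $\mu$ of $\sigma$ with
\begin{equation}\label{eq:mu}
\lambda P+\tfrac\gamma3\ln M\le\mu\le(1-\tfrac\gamma3)\ln M.
\end{equation}
We modify $E$ in two ways to obtain a field $F_b$.

\subsubsection{Tubes}
Let $O:\mathbb{R}^{d-1}\to E^\perp$ be a linear isometry that preserves the $y$-coordinates, and let $\varepsilon=c\sigma$. For integers $j,k$ with $k\sigma-j\lambda P\ge-2$, \emph{tube} $(j,k)$ consists of the points
\begin{equation}\label{eq:tube}
(jP+1+t)E+(0,k\sigma,0)+\varepsilon Ow,
\end{equation}
with $t\in[0,t_*]$ and $w\in\B_C$. There we set $F_b=E+\varepsilon Ov_b(t,w)$, so that $\dot t=1$ and $\dot w=v_b(t,w)$.

The ratio $\lambda/\omega$ does not depend on $\kappa$, so the tubes are disjoint when the constant in $\varepsilon$ is small. Tube $(j,k)$ lies in the slab $jP\le\theta/\omega\le jP+t_*+2$. The collection of tubes is $2\pi$-periodic in $\theta$, because $\lambda P/\sigma$ is an integer.

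\subsubsection{Lifts}
Put $\alpha=\kappa^{-1/4}$. For $\theta\in[0,2\pi]$, use the time $\theta/\omega$ and the coordinates $\xi=\ell+\lambda\theta/\omega$ and $y$, which are constant along $E$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $-3$ and to $1$ above $-2$. Let $\chi:\mathbb{R}^{d-2}\to[-1,1]$ be smooth and supported in the unit ball, with $y_1\chi(y)\ge0$, and with $\chi(y)=\pm1$ when $\norm y\le1/2$ and $y_1=\pm1/(2d)$. Define
\begin{align*}
Z&=\ln\Big(\frac{\alpha}{2d\varepsilon}\Big)\chi_0(\xi)\,\zeta(2\norm y/\alpha)\;y\cdot\partial_y,\\
W&=\mu\,\chi_0(\xi)\,\chi(y/\alpha)\,\partial_\xi.
\end{align*}
During the last $3\kappa^{3/4}$ units of time of half-turn $j\in\{0,1\}$, in addition to $E$, run $Z$, $(-1)^jW$ and $-Z$ in turn, each in time $\kappa^{3/4}$. Extend this $2\pi$-periodically in $\theta$.

These \emph{lifts} do not meet the tubes. Each returns $y$ to its previous value, and the second lift of a turn is the inverse of the first. If $\xi\ge-2$, $y\in[-\varepsilon,\varepsilon]^{d-2}$ and $y_1=(-1)^j\varepsilon$, then $Z$ multiplies $y$ by $\alpha/(2d\varepsilon)$. Lift $j$ therefore shifts such a trajectory by exactly $(0,\mu,0)$.

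Let $f_b$ be the push-forward of $F_b$ by $\Pi$. It agrees with \eqref{eq:lin} unless $\norm y\le\alpha$ and $\ell\ge-C$, so it extends to a $C^\infty$ field on $\mathbb{R}^d$.

\begin{lemma}\label{lem:class}
For large $\kappa$, every $f_b$ is $1$-Lipschitz and satisfies \eqref{eq:exp} and \eqref{eq:speed} for all $x\in\mathbb{R}^d$.
\end{lemma}

\begin{proof}
The linear field \eqref{eq:lin} has these properties, so consider the invariant region $\norm y\le\alpha$.

In a tube, the derivative of $F_b$ has norm at most $L_0$ on $E^\perp$, and at most $C\varepsilon/\omega=O(1/\kappa)$ in the direction of $E$. The fields $Z$ and $W$ are bounded by $C$ and have derivatives bounded by $C\kappa^{1/4}$. In a lift, therefore,
\[
\norm{DF_b}\le C\kappa^{1/4}\kappa^{-3/4}+C\omega^{-1}\kappa^{-3/2}=o(1).
\]
Everywhere $\norm{F_b}=o(1)$. The matrix $e^{-\ell}D\Pi$ is within $\alpha$ of an orthogonal matrix, and $e^{-\ell}D^2\Pi$ is bounded. Hence
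\[
\norm{Df_b}\le(1+C\alpha)\norm{DF_b}+C\norm{F_b}\le L_0+o(1)\le1.
\]
The $\theta$-component of $F_b$ is $(1+o(1))\omega$, and $\omega>\pi\lambda/M$. This gives \eqref{eq:speed}.

Now follow $\ell(t)+\lambda t$ along a complete trajectory. In a tube, the trajectory stays within $O(\varepsilon)$ of the unperturbed motion and then rejoins it, by Lemma \ref{lem:code}(ii). The first lift of each turn moves $\ell+\lambda t$ monotonically by at most $\mu$, and the second moves it back. The direction is the sign of $y_1$ on entering the lift, which is the same in every turn. So $\ell+\lambda t$ stays in an interval of length $\mu+O(\varepsilon)$. Since $\ln\norm x=\ell+O(\alpha^2)$, \eqref{eq:exp} follows from \eqref{eq:mu}.
\end{proof}

\subsection{Reading the bits from a certificate}
To handle real parameters later, we show that even an approximation of a certificate reveals the bits. Put $\delta=e^{-\kappa^3}$.

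\begin{lemma}\label{lem:read}
For any nonempty compact $Q\subset\mathbb{R}^d$, there are at most $2^{Nm/2}$ arrays $b$ for which $f_b$ has a $\tau$-certificate within Hausdorff distance $\delta$ of $Q$.
\end{lemma}

\begin{proof}
Let $b$ be such an array, with certificate $\R$.

\emph{A ladder of tubes.}
Put $k_j=\lfloor-1/\sigma\rfloor+j\mu/\sigma$, and call tube $(j,k_j)$ \emph{rung} $j$. By \eqref{eq:mu}, the height $k_j\sigma-j\lambda P$ increases by at least $\frac\gamma3\ln M$ from each rung to the next. Thus all rungs $j\ge0$ exist. Rung $0$ lies in $\B_1$, and some rung $J\le C\kappa$ lies outside $\B_{e^\kappa+2}$.

In rung $j$, the solution $w_{i,a}$ defines through \eqref{eq:tube} a trajectory of $f_b$ that enters the rung at time $jP+1$. We give it the label $(i,a)$. Let $a_j=0$ for even $j$ and $a_j=\nu/2$ for odd $j$. Trajectory $(i,a_j)$ leaves rung $j$ with the same $w$ with which it entered, and is then lifted by $\mu$. It is therefore also trajectory $(i,a_j)$ of rung $j+1$.

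\emph{Recurrence along the ladder.}
List the \emph{pauses} $jP+1+I_l$, for $0\le j\le J$ and $1\le l\le m$, in increasing order as $[s_p,s_p+\tau]$, $p=0,1,\dots$. Define $\delta_0=\delta$ and
\[
\delta_{p+1}=(\delta_p+\delta)e^{2(s_{p+1}-s_p)}+\delta.
\]
Then $\delta_p\le(2p+1)\delta e^{2(J+1)P}\le\delta e^{C\kappa^2}\le1$. Say that a trajectory is \emph{seen} at pause $p$ if it comes within $\delta_p$ of $Q$ during that pause.

A trajectory $x(\cdot)$ seen at pause $p$ is also seen at pause $p+1$. Indeed, some $x'\in\R$ is within $\delta_p+\delta$ of $x(t)$, for a time $t$ in pause $p$. By recurrence, $\phi(t'-t,x')\in\R$ for some $t'$ in pause $p+1$. Since $t'-t\le2(s_{p+1}-s_p)$, the point $x(t')$ is within $\delta_{p+1}$ of $Q$.

\emph{Decoding.}
Fix $i$. For the $l$-th pause of rung $j$, with index $p$, let $S_{jl}\subseteq\mathbb Z_\nu$ consist of those $a$ for which the $\Pi$-image of the segment \eqref{eq:tube}, with $w=q_i(a)$ and $t\in I_l$, comes within $\delta_p$ of $Q$. These sets depend on $Q$ but not on $b$. By Lemma \ref{lem:code}(iii), the set of $a$ for which trajectory $(i,a)$ is seen at that pause is
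\[
A_{jl}=S_{jl}-(b_{i1}+\dots+b_{il}).
\]
Since $\B_1\subseteq\R\subseteq\B_{e^\kappa}$, we have $S_{0m}=\mathbb Z_\nu$ and $S_{Jm}=\emptyset$. Let $j\ge1$ be the first rung with $S_{jm}\ne\mathbb Z_\nu$. It is determined by $Q$ and $i$.

Trajectory $(i,a_{j-1})$ was seen at the last pause of rung $j-1$. With $A_{j0}=S_{j0}:=\{a_{j-1}\}$, we therefore have
\[
\emptyset\ne A_{j0}\subseteq A_{j1}\subseteq\dots\subseteq A_{jm}\ne\mathbb Z_\nu.
\]
So $|S_{jl}|>|S_{j,l-1}|$ for at most $\nu-2\le m/2$ indices $l$, and $Q$ determines which. For every other $l$ we have $A_{jl}=A_{j,l-1}$, that is,
\[
S_{jl}=S_{j,l-1}+b_{il}.
\]
No nonempty proper subset of $\mathbb Z_\nu$ is invariant under adding $1$, so this equation determines $b_{il}$. Hence $Q$ determines at least half of each row of $b$.
\end{proof}

For $\mathsf S$ we need two standard facts \cite[Chs.~5, 7, 11]{BPR}.
\begin{itemize}
\item[(A1)] The sign conditions of $k$ polynomials of degree at most $D$ on $\mathbb{R}^s$ have at most $(CkD)^s$ connected components in total, with $C$ absolute.
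\item[(A2)] Given $k$ polynomials of degree at most $D$ in $(u,x)\in\mathbb{R}^s\times\mathbb{R}^d$, cylindrical elimination of $x$ produces at most $(2kD)^{C_d}$ polynomials in $u$, of degree at most $(2D)^{C_d}$. On each connected component of a sign condition of these, the set of sign vectors that the original polynomials attain as $x$ varies is constant.
\end{itemize}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
By Lemmas \ref{lem:class} and \ref{lem:read}, a family containing a certificate for each of the $2^{Nm}$ fields $f_b$ has at least $2^{Nm/2}$ members. Thus $\mathsf B(\tau)\ge Nm/2$.

Now suppose that every $f_b$ has a certificate of size at most $s$. We may assume $s\le e^{d\kappa}$, since $\Psi(\tau)\le e^{d\kappa/2}$. Cover $\B_{e^\kappa}$ by at most $e^{C\kappa^3}$ closed cubes of diameter $\delta$. Call the collection of cubes that a set meets its \emph{pattern}.

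Apart from the values of the coefficients, there are at most $C^s$ formulas of size at most $s$. Fix one, and regard its coefficients as variables $u$. Apply (A2) to its polynomials together with the inequalities of each cube in turn, and then apply (A1) to all the resulting polynomials. This shows that at most $e^{Cs\kappa^3}$ patterns occur in total.

Certificates with the same pattern are within Hausdorff distance $\delta$ of each other. By Lemma \ref{lem:read}, at least $2^{Nm/2}$ patterns must occur. Hence $s\ge cNm/\kappa^3$. Both bounds now follow from \eqref{eq:count}, because $(3d+1)\gamma<\eta$.
\end{proof}

\section{A Polynomial Example}\label{sec:poly}
The fields $f_b$ have long descriptions. We now show that an exponential gap also occurs for a field given by a short formula. Write $x=(z,p,q,w)\in\mathbb{R}^9$, where $z=(y_1,y_2,y_3,a,b,u)$, and let
\[
X(z)=(-y_1y_3-ay_2,\ y_2y_3+ay_1,\ y_1^2-y_2^2,\ -ub,\ ua,\ 0).
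\]
Consider the quartic system
\begin{equation}\label{eq:poly}
\dot x=\big(puX(z),-w\norm x^2q,\,w\norm x^2p,\,0\big)+(pwy_3-1)x.
\end{equation}

\begin{theorem}\label{thm:poly}
System \eqref{eq:poly} satisfies $\norm{\phi(t,x)}\le e^{1-t}\norm x$ for all $x$ and $t\ge0$, so every ball $\B_r$ is $1$-recurrent. However, there is $c>0$ such that, for large $r$, every bounded, positively invariant semialgebraic set containing $\B_r$ has size at least $e^{cr^3}$.
\end{theorem}

The Lipschitz constant on $\B_r$ has order $r^3$, so the gap is again exponential in $LT$. The proof uses the forced rigid body (cf.~\cite{HM})
\begin{equation}\label{eq:top}
Y'=(-Y_1Y_3,\,Y_2Y_3,\,Y_1^2-Y_2^2)+\epsilon\cos t\,(-Y_2,Y_1,0)
\end{equation}
on the unit sphere. Let $F$ be its time-$2\pi$ map, and let $m_N(Y)$ be the mean of $Y_3$ over $[0,2\pi N]$ along the solution starting at $Y$.

\begin{lemma}\label{lem:horse}
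Fix a small $\epsilon>0$. There are great-circle arcs $\Gamma_-,\Gamma_+$ and $c>0$ with the following property. For large $N$, there is $n\ge cN$ and there are $2^n$ disjoint subarcs of each of $\Gamma_\pm$ such that, for any two of these subarcs $I\subset\Gamma_-$ and $I'\subset\Gamma_+$ and either sign, some $Y\in I$ has $F^N(Y)\in I'$ and $\pm m_N(Y)\ge1/2$.
\end{lemma}

\begin{proof}
The poles $(0,0,\pm1)$ are stationary solutions of \eqref{eq:top} and saddles of $F$. For $\epsilon=0$ the system is Hamiltonian, with energy $Y_1Y_2$. The poles are then joined in both directions, by $(\operatorname{sech}t,0,\tanh t)$ and $(0,\operatorname{sech}t,-\tanh t)$. The Melnikov functions of these orbits are
\[
\pm\int_{\mathbb R}\operatorname{sech}^2t\,\cos(t+t')\,dt=\pm\frac{\pi\cos t'}{\sinh(\pi/2)}.
\]
Their zeros are simple. By Melnikov's theorem \cite[Sec.~4.5]{GH}, for small $\epsilon$ the unstable manifold of each pole meets the stable manifold of the other transversally.

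Take disjoint squares $Q_\pm$ about the poles, in coordinates whose horizontal and vertical axes are the local unstable and stable manifolds. Make them so small that solutions starting in $Q_\pm$ have $\pm Y_3\ge0.9$ on $[0,2\pi]$. Call an arc horizontal (vertical) if it crosses one of the squares as a $C^1$ graph of slope at most $1/2$ over that axis.

For small squares, the graph transform and the inclination lemma give the usual horseshoe properties \cite[Secs.~5.2, 5.3]{GH}. The $F$-image of a horizontal arc contains a horizontal arc in the same square. For some $n_0$, the $F^{n_0}$-image of every horizontal arc contains a horizontal arc in each square. The same holds for vertical arcs under $F^{-n_0}$. Horizontal and vertical arcs in the same square intersect.

Let $\Gamma_-$ be a horizontal and $\Gamma_+$ a vertical great-circle arc through the north pole, and let $n=\lfloor N/(20n_0)\rfloor-1$. Then $\Gamma_-$ has $2^n$ disjoint subarcs $I$ with $F^{nn_0}(I)$ horizontal, and $\Gamma_+$ has $2^n$ disjoint subarcs $I'$ with $F^{-nn_0}(I')$ vertical.

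Starting from $F^{nn_0}(I)$, pass to $Q_\pm$ in $n_0$ iterates and stay there for $N-(2n+2)n_0\ge0.9N$ iterates. Then pass in $n_0$ iterates to the square containing $F^{-nn_0}(I')$, and intersect with that arc. The corresponding $Y$ has $\pm m_N(Y)\ge0.81-0.1>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
The first term of \eqref{eq:poly} is homogeneous of degree four and orthogonal to $x$. In the time $s$ given by $ds=\norm x^3dt$, the coordinates of $x/\norm x$ therefore satisfy
\[
z'=puX(z),\quad p'=-wq,\quad q'=wp,\quad w'=0,
\]
and $\norm y$, $u$ and $p^2+q^2$ are constant. In these normalized coordinates,
\[
d\ln\norm x=y_3\,dq-dt.
\]
If $w=0$, then $dq=0$. Otherwise $z(s)$ is obtained by following $X$ from $z(0)$ for the time $u(q(s)-q(0))/w$. So $y_3$ is a function of $q$ along the orbit, and $x/\norm x$ has period $2\pi/|w|$ in $s$. In either case,
\[
\Big|\int y_3\,dq\Big|\le2\sqrt{p^2+q^2}\,\norm y\le1.
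\]
This proves $e^{-1-t}\norm x\le\norm{\phi(t,x)}\le e^{1-t}\norm x$.

Put $w=1/(8\pi N)$. For $\norm Y=1$, consider the unit vectors
\[
e_\pm(Y)=(Y/2,\ \epsilon/2,\ 0,\ 1/2,\ p_0,\ \pm1/2,\ w),
\]
with $p_0>0$ fixed by normalization. Starting from $e_-(Y)$, the vector $2y$ solves \eqref{eq:top} in the time $(q+1/2)/(4w)$. So the direction moves to $e_+(F^NY)$ with $\int y_3\,dq=m_N(Y)/2$. It then returns to $e_-(Y)$, with the opposite value of the integral.

Each of these two legs takes $s$-time at most $16\pi^2N$. Choose $N=\lfloor r^3/(128\pi^2e^6)\rfloor$. If a leg starts at norm at least $r$, then $ds/dt\ge e^{-6}r^3$ for $t\le1$, so the leg takes real time at most $1/8$.

Let $\R\supseteq\B_r$ be bounded and invariant, and let $U_\pm(Y)=\sup\{\varrho:\varrho\,e_\pm(Y)\in\R\}\in[r,\infty)$. Invariance gives
\begin{align*}
U_+(F^NY)&\ge e^{1/8}U_-(Y)&&\text{if }m_N(Y)\ge1/2,\\
U_-(Y)&\ge e^{1/8}U_+(F^NY)&&\text{if }m_N(Y)\le-1/2.
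\end{align*}
With $I$ ranging over the subarcs of $\Gamma_\pm$ from Lemma \ref{lem:horse}, put
\[
\overline U_\pm=\min_I\sup_IU_\pm,\qquad\underline U_\pm=\max_I\inf_IU_\pm.
\]
That lemma gives $\overline U_+\ge e^{1/8}\underline U_-$ and $\overline U_-\ge e^{1/8}\underline U_+$. Multiplying, we find a sign for which $\underline U_\pm<\overline U_\pm$. Choose $\varrho_0$ strictly between these two numbers.

The set $\{Y\in\Gamma_\pm:U_\pm(Y)>\varrho_0\}$ meets each of the $2^n$ subarcs and contains none of them. It therefore has at least $2^{n-1}$ components. It is a continuous image of
\[
\R\cap\{\varrho\,e_\pm(Y):Y\in\Gamma_\pm,\ \varrho>\varrho_0\},
\]
so this intersection has at least as many. The second set in the intersection is semialgebraic of bounded size. By (A1), the number of components is at most a fixed polynomial in the size of $\R$. Since $n\ge cr^3$, the result follows.
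\end{proof}

\section{Conclusions and future work}\label{sec:end}
We have determined the rate at which a recurrence horizon can be exchanged for simplicity of a set. In the worst case, the gain over invariance is exponential, no encoding of invariant sets can recover it, and unions of balls achieve the optimal rate once $\tau\ge1/L$.

Three questions remain open. Our mixing construction needs $d\ge3$, so the planar rate is not settled. Without \eqref{eq:speed}, we know only that the exponent of $\Delta$ for $\tau\ge1/L$ lies between $d-1$ and $d$. Finally, the fields $f_b$ have large higher derivatives, and uniform bounds on these may change the rate.

\end{document}
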